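# Near-optimal multiple testing with finite-sample FDR control for covariates from an unknown, weakly dependent Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-X methods test conditional independence with no assumption on the response, but they require the law of the covariates. Ahn, Lin and Mei asked whether this guarantee is compatible with the power of a Bayes procedure when the sample size $n$ is proportional to the dimension $d$. In that regime a dense covariate model has order $d^2$ parameters, and existing robustness bounds do not allow it to be replaced by an estimate.

We show that the law need not be known. Let the covariates follow an unknown Ising model with bounded interaction norm, bounded Poincaré constant and nondegenerate marginals. Without sparsity or unlabeled data, we construct a procedure that controls the false discovery rate (FDR) in finite samples for every conditional law of the response. Consider Bayesian linear or logistic models with an i.i.d. spike-and-slab prior of finite variance, where the prior or the covariates are centered. There the procedure asymptotically attains the power of the best rule with posterior FDR control, at all but a vanishing fraction of the sample sizes $n=O(d)$.

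The restriction to pairwise interactions is sharp. We exhibit linear models in which our procedure finds nearly all signals. In these models, any procedure that is also valid under weak three-way interactions finds almost nothing with probability bounded away from zero. Validity under weak four-way interactions leaves essentially trivial power. Our constants are far too large for practical use.

## 1 Introduction

Variable selection asks which covariates carry information about a response that the other covariates do not. Model-X methods [CFJL18, LKJR22] answer this question with finite-sample FDR control, however the response behaves, provided that the covariate law is known. Ahn, Lin and Mei [ALM22] proposed a demanding standard for such methods. A procedure should be valid for all responses, and it should match the Bayes procedure when the data follow a Bayesian linear model with $n/d\to\delta$. Their procedures take the covariate law and the null proportion as inputs, and are conjectured to meet this standard for isotropic Gaussian covariates.

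This formulation contains an asymmetry. The Bayes procedure never uses the covariate law, because the posterior is computed conditionally on the design. The law is needed only to certify the discoveries, and it is hard to supply. In a dense pairwise model, the conditional law of each covariate has $d$ free parameters. With $n\asymp d$ one expects an estimation error of constant order in every conditional. This leads to the following question.

> *Can Bayes power be attained, with finite-sample FDR control for every response, when the covariate law is unknown and has far more parameters than there are samples?*

For weakly dependent binary covariates, we show that the answer depends on the order of the interactions. It is positive for pairwise interactions and negative beyond them. The positive result calibrates no individual test. The number of false discoveries is a sum over order $d$ variables, so noise of constant order in each term is harmless if the terms are nearly unbiased and weakly correlated. The work lies in producing such terms without learning the covariate law.

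### 1.1 Model setup

We observe $n$ i.i.d. samples $\mathcal D_n=\{(x_i,y_i)\}_{i\le n}$ from a law $P$ on $\{-1,1\}^d\times\mathcal Y$. Variable $j$ is *null* if $Y\perp X_j\mid X_{-j}$. Write $\mathcal H_0(P)$ for the nulls and $S(P)$ for the other variables. For a rejection set $R$, let
$$\mathrm{FD}(R)=|R\cap\mathcal H_0|,\quad \mathrm{TD}(R)=|R\cap S|,\quad \mathrm{FDP}(R)=\frac{\mathrm{FD}(R)}{|R|\vee1},\quad \mathrm{TPP}(R)=\frac{\mathrm{TD}(R)}{|S|\vee1}.$$
The FDR is $\mathbb E_P[\mathrm{FDP}]$. Under a prior on $P$, we measure power by $\mathrm{mTPR}=\mathbb E[\mathrm{TD}]/\mathbb E|S|$, as in [ALM22].

For a function $F$ on the cube, let $D_kF(x)$ be the change in $F$ when $x_k$ is flipped.

**Definition 1 (Unknown Ising covariates).** For $K\ge1$, the class $\mathcal M_d(K)$ consists of all $P$ whose covariate marginal is proportional to $\exp(x^\top Jx/2+h^\top x)$, where $J$ is symmetric with zero diagonal, and satisfies:

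1. $\|J\|_{\rm op}\le K$;
2. $\operatorname{Var}F(X)\le K\sum_k\mathbb E(D_kF(X))^2$ for every real function $F$;
3. $|\mathbb EX_j|\le1-1/K$ for every $j$.

The law of $Y$ given $X$ is unrestricted. The statistician knows only $K$.

Condition 2 is a Poincaré inequality. If $s=\lambda_{\max}(J)-\lambda_{\min}(J)<1$, then [EKZ22] proves $(1-s)\operatorname{Var}F\le\sum_k\mathbb E\operatorname{Var}(F\mid X_{-k})$ for every $h$. This gives condition 2 with constant $1/(4(1-s))$. The class therefore contains dense models, such as the Sherrington–Kirkpatrick model at sufficiently high temperature.

Fix a measurable $g:\mathcal Y\to[-1,1]$ and define the *effects*
$$\theta_j(P)=\sqrt d\;\mathbb E\big[(X_j-\mathbb E[X_j\mid X_{-j}])\,g(Y)\big],\qquad N_\varepsilon(P)=\#\{j\in S(P):|\theta_j|<\varepsilon\}.$$
Every null has $\theta_j=0$. The count $N_\varepsilon$ of faint non-nulls affects our power, but not our validity.

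### 1.2 Bayesian optimality

Given a prior on $P$, let $\ell_j^n=\mathbb P(j\in\mathcal H_0\mid\mathcal D_n)$ be the local fdr.

**Definition 2 (Optimal power with posterior FDR control).** For $\alpha\in(0,1)$ and $\iota\ge0$, let $\mathrm{Opt}(n,\iota)$ be the supremum of $\mathrm{mTPR}(R)$ over all possibly randomized rules $R$ based on $\mathcal D_n$ such that
$$\mathbb E\Big(\sum_{j\in R}\ell_j^n-\alpha|R|\Big)_+\le\iota d. \tag{1}$$

These rules may use the prior and need no frequentist guarantee. The Bayes rule that rejects the smallest local fdrs while their average is at most $\alpha$ [MPRR04, SC07] satisfies (1) with $\iota=0$. By Jensen's inequality, (1) also holds for every rule with $\mathbb P(\mathrm{FDP}>\alpha+\iota/2)\le\iota/2$.

The benchmark of [ALM22] constrains only the mean of the FDP. Ours includes their optimal rule whenever its FDP concentrates, as they conjecture it does in their model. It excludes rules that offset a high FDP on some datasets by a low FDP on others.

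### 1.3 Summary of contributions and paper outline

- **Limits beyond pairwise interactions.** In Section 3 we consider sufficiently noisy linear models with $n=O(d)$. Validity under weak three-way interactions forces failure with probability bounded away from zero. Validity under weak four-way interactions forces nearly trivial power (Theorem 1).
- **Counting nulls without the covariate law.** Uniformly over $\mathcal M_d(K)$, $o(d)$ samples suffice to estimate $\sum_{j\in R}\chi(\theta_j)$ within $o(d)$, for any given set $R$ and any bounded Lipschitz $\chi$ (Theorem 2).
- **Validity and optimality.** The resulting procedure, PLUD, controls the FDR over $\mathcal M_d(K)$. When few non-nulls are faint, it nearly matches the oracle threshold on any ranking (Theorem 3) and attains the power in Definition 2 at most sample sizes (Theorem 4 and Corollary 1).

**Practical implications.** Our results establish what is possible. PLUD runs in polynomial time given a ranking, but it rejects nothing below a dimension threshold that our proof makes enormous. Its validity holds at every $(n,d)$, while its power guarantees concern large $d$.

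### 1.4 Notations and conventions

We write $\mu=\mathbb EX$, $Z=X-\mu$ and $\Sigma=\operatorname{Cov}(X)$. Vector norms are Euclidean unless marked otherwise. For a matrix $A$, we write $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, $A_j$ for row $j$ and $A_{\cdot k}$ for column $k$. We set $\|A\|_{\rm row}=\max_j\|A_j\|$, and $A^\circ$ is $A$ with its diagonal set to zero. The symbol $\odot$ denotes the entrywise product. Scalar functions act on vectors coordinatewise. Constants $C$ may depend on fixed parameters, but never on $d$ or $P$.

## 2 Other related works

Knockoffs can be sampled for known graphical models [BCJW21], and [XC18] studies Ising knockoffs with estimated parameters. The general robustness bounds of [BCS20, BWBS20] involve the error in each conditional law accumulated over all $n$ samples. Doubly robust tests [SP20] need a product of two mean squared errors to be $o(1/n)$. For dense interactions and a regression function that cannot be estimated consistently, a parameter count suggests that both approaches need far more than $nd$ covariate samples. Huang and Janson [HJ20] avoid estimation by conditioning on a sufficient statistic. Their constructions cover Gaussian covariates with more than $2d$ samples, and graphical models with a known sparse graph.

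In the proportional regime, [CM21] and [CLM24] treat regression coefficients under Gaussian designs with a partly or wholly unknown covariance. Closest to our technique is the work of Kong and Valiant [KV18], who estimate explained variance by applying unbiased estimation to a polynomial approximation of $\Sigma^{-1}$. Higher-order influence functions [RLTV08] rest on a related idea. We apply this principle to $d$ nonlinear pseudo-likelihood problems [Bes75] at once. Because the response is arbitrary, their errors must be controlled jointly in operator norm.

Estimating a null proportion by deconvolution is studied in [Jin08]. Polynomial estimators of nonsmooth functionals appear in [LNS99, CL11], the latter with a pilot estimate. Confidence bounds on the false discoveries in a chosen set are developed in [GS11]. Luo, Fithian and Lei [LFL24] conservatively estimate the FDR of any selection rule, using the covariate law in the Model-X case.

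Our lower bound hides a proxy for the response among the covariates, as does the hardness theorem of [SP20]. Here the proxy must be built from weak interactions of bounded order.

## 3 Statistical limits beyond pairwise interactions

Let $\mathcal W_d(r,\kappa)$ consist of all $P$ whose covariate marginal is proportional to
$$\exp\Big(\sum_{1\le|A|\le r}H_A\prod_{k\in A}x_k\Big),\qquad\text{where}\quad\max_j\sum_{A\ni j}|H_A|\le\kappa .$$
For $\kappa\le1/4$, the inequality of [EKZ22] gives $\mathcal W_d(2,\kappa)\subset\mathcal M_d(2)$.

We evaluate power in the binary analogue of the model of [ALM22].

**Assumption 1 (Bayesian linear model).** The vector $X$ is uniform on the cube, and $Y=\langle\beta,X\rangle/\sqrt d+\sigma G$ with independent $G\sim\mathcal N(0,1)$. The $\beta_j$ are i.i.d. from a law $\Pi$ on $[-1,1]$ with $\Pi(\{0\})=\pi_0\in(0,1)$.

**Theorem 1 (Impossibility).** Fix $\alpha\in(0,1)$, $0<\kappa<\min(1/4,1-\alpha)$ and $\Pi$. There is $\sigma_0$ such that the following holds for every fixed $\sigma\ge\sigma_0$ and every sequence $n=O(d)$. If the rules $R$ have FDR at most $\alpha$ throughout $\mathcal W_d(r,\kappa)$, then under Assumption 1,
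$$\limsup_{d\to\infty}\mathbb P(|R|\ge\sqrt d)<1\quad(r=3),\qquad \limsup_{d\to\infty}\mathbb P(|R|\ge\sqrt d)\le\alpha+\kappa\quad(r\ge4).$$

For $r\ge4$ it follows that $\limsup\mathrm{mTPR}\le\alpha+\kappa$. Rejecting everything with probability $\alpha$ already has power $\alpha$. The threshold $\sigma_0$ does not depend on $n/d$, so the theorem applies even when the signals are easy to find (Corollary 2). The proof is in Appendix A.

## 4 Achieving the optimal power with frequentist FDR control

### 4.1 Building blocks

PLUD has three ingredients: **P**seudo-**L**ikelihood descent, **U**nbiased simulation and **D**econvolution.

**Pseudo-likelihood descent.** We have $\mathbb E[X_j\mid X_{-j}]=\tanh u_j^*(X)$, where $u^*(x)=h+Jx$. For an affine map $u:\mathbb R^d\to\mathbb R^d$ and a scalar function $\phi$, put $e(x)=x-\phi(u(x))$. With $\eta=1/(4K)$, define
$$\begin{aligned}
\mathcal G_\phi(u)(x)&=u(x)+\eta\,\mathbb Ee(X)+\eta\operatorname{Cov}(e(X),X)^\circ(x-\mu),\\
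\Theta_\phi(u)&=\sqrt d\,\operatorname{Cov}(e(X),g(Y)).
\end{aligned}\tag{2}$$
The map $\mathcal G_{\tanh}$ is a gradient step on the population pseudo-likelihood, and $\theta=\Theta_{\tanh}(u^*)$. We replace $\tanh$ by a polynomial $p(z)=\sum_{l=0}^Lp_lz^l$ with $L\ge1$, and stop after $T$ steps:
$$\tilde u^0=0,\qquad\tilde u^{t+1}=\mathcal G_p(\tilde u^t),\qquad b=\Theta_p(\tilde u^T). \tag{3}$$

**Unbiased simulation.** Set $\hat u^0=0$. Given $L$ independent copies $\hat u^{(1)},\dots,\hat u^{(L)}$ of $\hat u^t$, built from disjoint samples, define
$$\hat e(x)=x-\sum_{l=0}^Lp_l\;\hat u^{(1)}(x)\odot\cdots\odot\hat u^{(l)}(x).$$
Take three fresh blocks of $m$ samples. Write the first two as $(x_i,y_i)$ and $(x_i',y_i')$, and let $\hat\mu$ be the covariate mean of the third. Put
$$\begin{aligned}
\bar e&=\frac1m\sum_i\hat e(x_i),\qquad \hat C=\frac1{2m}\sum_i(\hat e(x_i)-\hat e(x_i'))(x_i-x_i')^\top,\\
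\hat u^{t+1}(x)&=\hat u^{(1)}(x)+\eta\bar e+\eta\hat C^\circ(x-\hat\mu).
\end{aligned}\tag{4}$$
At $t=T$, output instead
$$\hat\theta=\frac{\sqrt d}{2m}\sum_i(\hat e(x_i)-\hat e(x_i'))(g(y_i)-g(y_i')). \tag{5}$$
By independence and induction, $\mathbb E\hat u^t=\tilde u^t$ and $\mathbb E\hat\theta=b$. The number of blocks depends only on $(T,L)$. Crucially, $b$ does not depend on $m$.

**Deconvolution.** Take a pilot copy $\hat\theta^{(0)}$ and further independent copies $\hat\theta^{(1)},\hat\theta^{(2)},\dots$ of (5). For a cutoff $M$ and a polynomial $q(z)=\sum_lq_lz^l$, set
$$\hat q_j=\sum_lq_l\prod_{i=1}^l\hat\theta_j^{(i)},\qquad \hat w_j=\hat q_j\,\mathbf 1\{|\hat\theta_j^{(0)}|\le M,\ |\hat q_j|\le d^{1/4}\}. \tag{6}$$

**Theorem 2 (Counting small effects).** Fix $K\ge1$, $\varepsilon,\delta_0>0$ and a Lipschitz function $\chi:\mathbb R\to[0,1]$. There are $T,p,M,q$ and $d_0$, depending only on these, such that the following holds for $d\ge d_0$. With suitable block sizes, $\hat w$ uses at most $\delta_0d$ samples and $O(d^3)$ arithmetic operations, and
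$$\sup_{P\in\mathcal M_d(K)}\ \max_{R\subseteq[d]}\ \mathbb E\Big|\sum_{j\in R}\big(\hat w_j-\chi(\theta_j)\big)\Big|\le\varepsilon d .$$

The proof is in Appendix B. Its main difficulty is a factor of $\sqrt d$. An error $\varepsilon$ in one conditional mean can bias $\theta_j$ by $\varepsilon\sqrt d$, so approximating each conditional separately is not enough. We prove that the covariance matrix of all $d$ approximation errors is small in operator norm. A single response then cannot be strongly correlated with many of them.

### 4.2 The PLUD procedure

**Algorithm 1.** The inputs are $K$, the function $g$, a level $\alpha\in(0,1)$, parameters $\varepsilon\in(0,\alpha)$ and $\gamma\in(0,1)$, and a ranking rule.

1. Take the estimator of Theorem 2 with $\chi(z)=(1-|z|/\varepsilon)_+$, accuracy $\varepsilon^3/2$ and $\delta_0=\varepsilon$. Call its threshold $d_0(K,\varepsilon)$, and put $n_0=\lfloor\varepsilon d\rfloor$. If $d<d_0$ or $n<n_0$, reject nothing.
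2. Rank the variables using the first $n-n_0$ samples. Let $R_k$ be the top $k$ variables.
3. Compute $\hat w$ from the last $n_0$ samples.
4. For $k\in[d]$, let $k^+$ be $k$ rounded up to a multiple of $\lceil\varepsilon d\rceil$ and capped at $d$. Put $U_k=\sum_{j\in R_{k^+}}\hat w_j+\varepsilon d$, and put $U_0=0$.
5. Let $\hat k=\max\{k:U_k\le(\alpha+\gamma)k\}$. Output $\hat R=R_{\hat k}$ with probability $(\alpha-\varepsilon)/(\alpha+\gamma)$, and $\hat R=\emptyset$ otherwise.

The quantity $U_k$ is an upper confidence bound for $\mathrm{FD}(R_k)$. The algorithm uses neither the covariate law nor the null proportion.

### 4.3 Frequentist validity and statistical optimality

The results in this subsection are proved in Appendix C.

**Theorem 3 (FDR control and oracle inequality).** Let $P\in\mathcal M_d(K)$, and use any ranking rule.

(a) For all $n$ and $d$, $\ \mathrm{FDR}(\hat R)\le\alpha$ and $\mathbb P(\mathrm{FDP}(\hat R)>\alpha+\gamma)\le\varepsilon$.

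(b) If $d\ge d_0(K,\varepsilon)$ and $n\ge n_0$, then with probability at least $1-(\gamma+2\varepsilon)/\alpha$,
$$\mathrm{TD}(\hat R)\ge\max\big\{\mathrm{TD}(R_k):\mathrm{FDP}(R_k)\le\alpha+\gamma/2\big\}-\frac{2(N_\varepsilon(P)+3\varepsilon d)}{\gamma}.$$

Part (b) involves no prior. It applies equally to a ranking computed under a misspecified model. With the correct local fdrs, we obtain the optimal power.

**Theorem 4 (Optimality).** Consider priors on $\mathcal M_d(K)$ such that
$$\liminf_{d\to\infty}\frac{\mathbb E|S|}d>0,\qquad\lim_{\varepsilon\to0}\limsup_{d\to\infty}\frac{\mathbb EN_\varepsilon}d=0. \tag{7}$$
Let $\iota_d\to0$. There are $\varepsilon_d,\gamma_d\to0$ such that PLUD, ranking by increasing local fdr, satisfies
$$\frac1d\sum_{1\le n\le\Delta d}\big(\mathrm{Opt}(n,\iota_d)-\mathrm{mTPR}(\hat R_n)\big)_+\longrightarrow0\qquad\text{for every }\Delta<\infty .$$
Here $\hat R_n$ is the output from $n$ samples. In particular, the power gap is $o(1)$ for all but $o(d)$ of the sample sizes $n\le\Delta d$.

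The exceptional sample sizes allow for phase transitions, where withholding $o(d)$ samples can change the posterior substantially.

**Assumption 2 (Bayesian generalized linear model).** The covariate law satisfies Definition 1. The $\beta_j$ are i.i.d. from a law $\Pi$ with finite variance and $\Pi(\{0\})\in(0,1)$. Either $\Pi$ or $X$ has mean zero. The response is drawn from a fixed kernel evaluated at $t=\langle\beta,X\rangle/\sqrt d$, and $\psi(t)=\mathbb E[g(Y)\mid t]$ has a continuous, positive derivative.

This covers linear models with any independent additive noise, using $g=\tanh$. It also covers logistic and probit models, using $g(y)=y$.

**Corollary 1.** Under Assumption 2, the conclusion of Theorem 4 holds. The ranking and the tuning parameters can be chosen without knowing the covariate law, although the competing rules may use it.

**Corollary 2.** In the setting of Theorem 1, let $n/d\to\delta$, where $\delta$ is sufficiently large. There is a procedure with FDR at most $\alpha$ throughout $\mathcal W_d(2,\kappa)$ such that $\mathbb P(\mathrm{TPP}\ge1-\kappa)\to1$ under Assumption 1.

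Theorem 1 and Corollary 2 concern the same data. They differ only in the order of the interactions against which the procedure must be protected.

## 5 Conclusion and discussion

For weakly dependent Ising covariates in the proportional regime, the Model-X guarantee does not require the covariate law. When few non-nulls are faint, not knowing the law costs no asymptotic power at most sample sizes. The pairwise structure is essential, since weak interactions of order three already obstruct the result.

Several questions remain. We do not treat Ising models without a Poincaré inequality, larger alphabets, or problems with $o(d)$ signals. Our power bound counts only the effects visible through one function $g(Y)$, so it can miss variables that act purely through interactions. It would also be valuable to replace the repeated sample splitting by an estimator with usable constants.

## Appendix A. Proof of Theorem 1

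It suffices to treat $r\in\{3,4\}$. Choose $\rho\in(0,1/2)$ with $\alpha/(1-2\rho)\le\alpha+\kappa$, and put $M=\lfloor\rho\pi_0d/6\rfloor$. We condition throughout on $\beta$ having at least $\pi_0d/2$ zeros. This event has probability $1-o(1)$.

**Step 1. A hidden proxy.** Draw disjoint lists $S_0,\dots,S_{r-2}$, each of $M$ distinct indices, uniformly from the zeros of $\beta$. Their union $S'$ contains at most a fraction $\rho$ of the zeros. For independent uniform permutations $\pi=(\pi_1,\dots,\pi_{r-2})$ of $[M]$, put
$$z_a(x)=x_{S_0(a)}\prod_{i=1}^{r-2}x_{S_i(\pi_i(a))},\qquad f(x)=M^{-1/2}\sum_{a=1}^Mz_a(x).$$
Let $v\in[1/2,1)$ be an absolute constant, chosen below. Set
$$\lambda=\frac1{\sigma\sqrt{1-v}},\qquad s(x)=\frac{\lambda\langle\beta,x\rangle}{\sqrt d},\qquad y=\lambda Y.$$
Under Assumption 1, $y\mid x\sim\mathcal N(s,1/(1-v))$. Define an alternative law $P_\pi$ by
$$P_\pi(x)\propto\exp(sf-s^2/2),\qquad y\mid x\sim\mathcal N\big(f,\,v/(1-v)\big).$$
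The exponent has degree at most $r$. The absolute coefficients involving any one coordinate sum to at most $\lambda^2+\lambda\sqrt{d/M}$. Hence $P_\pi\in\mathcal W_d(r,\kappa)$ when $\sigma$ and $d$ are large. Under $P_\pi$, every variable outside $S'$ is null.

**Step 2. The likelihood ratio.** Fix $\beta$ and the lists. Expectations over $(x,y)$ are taken under Assumption 1. Let $\varphi_v$ be the $\mathcal N(0,v)$ density. Completing the square shows that the one-sample likelihood ratio is
$$\mathcal L_\pi=\frac{H(f,w)}{\mathbb EH(f,w)},\qquad H(f,w)=\frac{\varphi_v(f-w)}{\varphi_1(f)},\qquad w=s+(1-v)(y-s).$$
The variable $w$ is independent of $x_{S'}$. It is sub-Gaussian with variance proxy $\lambda^2+1-v$. The $z_a$ are independent uniform signs.

Uniformly over $v\in[1/2,1)$ and $0\le i\le4$, direct differentiation gives
$$|\partial_f^iH(f,w)|\le C\exp\big(|w|+(1+2|w|)|f|\big).$$
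Consequently, for an absolute constant $C_1$,
$$\big|\mathbb E[H\mid w]-1\big|+\big|\mathbb E[Hz_1\cdots z_M\mid w]\big|\le\frac{C_1e^{C_1w^2}}M,\qquad\mathbb E[H^2\mid w]\le C_1e^{C_1w^2}. \tag{8}$$
For the first term, $H$ has mean one when $f$ is standard normal. Replace the signs by standard normals one at a time. Three moments agree and the hybrid sums are 1-sub-Gaussian, so each replacement costs at most $CM^{-2}e^{Cw^2}$. For the second term, averaging over $z_1,z_2$ produces a second difference of $H$ with steps $2/\sqrt M$. The last bound follows because $f$ is 1-sub-Gaussian.

Choose $v$ close to one, and then $\sigma_0$ large, so that $\mathbb Ee^{2C_1w^2}\le2$.

**Step 3. The second moment.** By symmetry in the signs, $\mathcal L_\pi=\sum_{A\subseteq[M]}h_{|A|}(w)\prod_{a\in A}z_a$, where the $h_k$ do not depend on $\pi$. Put $\omega_k=\binom Mk\mathbb Eh_k^2$. By (8), Parseval's identity and $\mathbb Eh_0=1$,
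$$\omega_0\le1+CM^{-2},\qquad\omega_M\le CM^{-2},\qquad\sum_k\omega_k\le C.$$
For an independent copy $\pi'$, orthogonality gives
$$\mathbb E[\mathcal L_\pi\mathcal L_{\pi'}\mid\pi,\pi']=\sum_k\omega_kO_k,$$
where $O_k$ is the fraction of $k$-subsets that are invariant under every $\pi_i^{-1}\pi_i'$.

Let $F$ count the common fixed points of these permutations, and let $c\ge1$ count the cycles of $\pi_1^{-1}\pi_1'$. Then $O_1=O_{M-1}=F/M$. An invariant $k$-set is a union of at most $k$ cycles. So for $2\le k\le M/2$ and $c\le M/2$,
$$O_k\le\frac c{\binom M2}+\sum_{i\ge2}(c/M)^i\le\frac{6c^2}{M^2}.$$
The final bound is trivial for $c>M/2$, and it extends to $k\le M-2$ by taking complements.

Let $Q$ be the joint law of $\beta$, the lists and the data under Assumption 1. Let $Q'$ be their joint law when the data come from $P_\pi$, averaged over $\pi$. Since $n/M$ is bounded, there is a constant $B$ with
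$$1+\chi^2(Q'\|Q)\le\mathbb E\exp\big(B(F+c^2/M)\big). \tag{9}$$

For $i\ge1$ we have $\mathbb E\binom Fi\le M^{3-r}/i!$. Hence $\mathbb Ee^{tF}\le1+M^{3-r}\exp(e^t)$ for $t>0$. Also, for $z\ge1$,
$$\mathbb Ez^c=\prod_{i\le M}\Big(1+\frac{z-1}i\Big)\le(eM)^{z-1}.$$
Splitting at $c=M^{1/4}$ and using $c\le M$, we get for each fixed $t>0$
$$\mathbb Ee^{tc^2/M}\le e^{t/\sqrt M}+e^{-M^{1/4}}\,\mathbb Ee^{(t+1)c}\longrightarrow1 .$$
By Cauchy–Schwarz, (9) is bounded for $r=3$ and tends to one for $r=4$.

**Step 4. Conclusion.** Include the randomness of the rule in $Q$ and $Q'$. Let
$$E=\{|R|\ge\sqrt d,\ |R\cap S'|\le2\rho|R|\}.$$
Under $Q'$, the FDP is at least $1-2\rho$ on $E$. Validity therefore gives $Q'(E)\le\alpha+\kappa$.

Under $Q$, the set $S'$ is independent of $R$ given $\beta$. The count $|R\cap S'|$ is conditionally hypergeometric, with mean at most $\rho|R|$ and variance at most $|R|$. Chebyshev's inequality gives $Q(|R|\ge\sqrt d)\le Q(E)+o(1)$.

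For $r=4$, we have $Q(E)\le Q'(E)+o(1)$. For $r=3$,
$$(1-\alpha-\kappa)^2\le Q'(E^c)^2\le\big(1+\chi^2(Q'\|Q)\big)\,Q(E^c),$$
so $Q(E^c)$ is bounded away from zero. ∎

## Appendix B. Proof of Theorem 2

We identify an affine map $u(x)=c+A(x-\mu)$ with the $d\times(d+1)$ matrix $W=[c,A]$, and put
$$\|u\|_{\rm row}=\|W\|_{\rm row},\qquad\|u\|_*=\|W\|_{\rm row}+\|A\|.$$
These coordinates are used only in the analysis.

For $F:\{-1,1\}^d\to\mathbb R^d$, let $DF=(D_kF_j)_{jk}$ and define the seminorm $\operatorname{sd}(F)=\|\operatorname{Cov}F(X)\|^{1/2}$. The Poincaré inequality reads
$$\operatorname{Var}(a^\top F)\le K\,\mathbb E\|DF^\top a\|^2. \tag{10}$$
With $t_k=-2x_k$, we have $D_ku_j=t_kA_{jk}$.

### B.1 Preliminary estimates

**Lemma 1.**

(a) $\Sigma\preceq4KI$, and $\mathbb E\exp(|a^\top Z|/(4\sqrt K))\le2e^2$ for every unit vector $a$. In particular, $\|u_j(X)\|_{L^s}\le C_s\|W_j\|$ for every finite $s$.

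(b) If $|H_{jk}|\le|A_{jk}B_{jk}|$ for all $j,k$, then $\|H\|\le\|A\|_{\rm row}\|B\|$.

(c) Let $\tau,\varepsilon>0$. For each bounded continuous $\phi$, there is a polynomial $q$ with $|q(z)-\phi(z)|\le\varepsilon e^{\tau|z|}$ on $\mathbb R$. There is also a polynomial $p$ with $\sum_{i=0}^2|(p-\tanh)^{(i)}(z)|\le\varepsilon e^{\tau|z|}$ on $\mathbb R$.

*Proof.* (a) The first claim is (10) with $F(x)=x$. For the second we use the standard iteration [AS94]. Let $\Lambda(\lambda)=\mathbb Ee^{\lambda a^\top Z}$. For $|\lambda|\le1$, the Poincaré inequality applied to $e^{\lambda a^\top Z/2}$ gives
$$\Lambda(\lambda)-\Lambda(\lambda/2)^2\le8K\lambda^2\Lambda(\lambda).$$
Iterate from $|\lambda|=1/(4\sqrt K)$, using $\Lambda(\lambda/2^i)^{2^i}\to1$. This gives $\Lambda(\lambda)\le\prod_{i\ge0}(1-4^{-i}/2)^{-2^i}\le e^2$.

(b) By Cauchy–Schwarz, $|a^\top Hb|^2\le\big(\sum_{jk}a_j^2A_{jk}^2\big)\big(\sum_{jk}b_k^2B_{jk}^2\big)$.

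(c) This is a classical case of Bernstein's approximation problem. Suppose that a finite signed measure $\nu$ annihilates every $z^ie^{-\tau|z|}$. The Fourier transform of $e^{-\tau|z|}\nu(dz)$ is analytic in a strip, and all its derivatives vanish at zero. Hence $\nu=0$. By Hahn–Banach, these functions span a dense subspace of $C_0(\mathbb R)$, which proves the first claim. For the second, approximate $\tanh''$ and integrate twice from zero. ∎

**Lemma 2.** Fix $R\ge1$. The constants below depend only on $K$ and $R$.

(a) Suppose $\|u\|_*\le R$ and $|\phi|+|\phi'|+|\phi''|\le\varepsilon e^{\tau|\cdot|}$, where $\tau=1/(8R\sqrt K)$. Then
$$\max_j\mathbb E|\phi(u_j)|+\operatorname{sd}(\phi(u))\le C\varepsilon .$$

(b) Suppose $u,u'$ have row norms at most $R$ and linear parts $A,A'$. Put $v=u-u'$. There are a constant $w_0>0$ and a deterministic vector $\bar w\in[w_0,1]^d$ such that
$$\tanh u-\tanh u'=\bar w\odot v+F,\qquad\operatorname{sd}(F)\le C(\|A\|+\|A'\|)\,\|v\|_{\rm row}.$$

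Part (b) is the key estimate. It turns a small row norm into a small operator norm.

*Proof.* (a) Taylor's formula gives
$$D_k\phi(u_j)=t_kA_{jk}\phi'(u_j)+r_{jk},\qquad|r_{jk}|\le2A_{jk}^2\sup_{|z-u_j|\le2R}|\phi''(z)|. \tag{11}$$
By Lemma 1(b), $\|D\phi(u)^\top a\|^2\le C\varepsilon^2\sum_ja_j^2e^{2\tau|u_j|}$. Lemma 1(a) bounds $\mathbb Ee^{2\tau|u_j|}$, and (10) completes the proof.

(b) Put $w_j=\int_0^1\operatorname{sech}^2(u_j'+sv_j)\,ds$, $\bar w=\mathbb Ew$ and $F=(w-\bar w)\odot v$. Chebyshev's inequality gives $\bar w_j\ge w_0$. Apply (11) to $\operatorname{sech}^2$, whose derivatives are bounded. By Lemma 1(b), for every $x$,
$$\|Dw(x)\|\le B:=C(\|A\|+\|A'\|).$$
Hence $\operatorname{sd}(w)\le\sqrt KB$. With $\Delta=A-A'$, the discrete product rule gives
$$D_kF_j=t_k\Delta_{jk}(w_j-\bar w_j)+v_jD_kw_j+t_k\Delta_{jk}D_kw_j .$$
For a unit vector $a$, we bound the contribution of each term to $\mathbb E\|DF^\top a\|^2$.

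- The first gives $4\sum_k\operatorname{Var}\big(\sum_ja_j\Delta_{jk}w_j\big)\le4KB^2\sum_{jk}a_j^2\Delta_{jk}^2\le4KB^2\|v\|_{\rm row}^2$.
- The second gives at most $B^2\sum_ja_j^2\,\mathbb Ev_j^2\le4KB^2\|v\|_{\rm row}^2$.
- The third gives at most $4B^2\|v\|_{\rm row}^2$, by Lemma 1(b).

Now apply (10). ∎

**Lemma 3.** There are $R_0\ge1$ and $\lambda\in(0,1]$, depending only on $K$, such that $\|u^*\|_*\le R_0$ and $\Sigma\succeq\lambda I$. Moreover, $\|\theta\|\le C\sqrt d$.

*Proof.* We have $\operatorname{Var}u_j^*\le4K^3$ and $|\mathbb E\tanh u_j^*|=|\mu_j|\le1-1/K$. Chebyshev's inequality then bounds $|\mathbb Eu_j^*|$, which proves the first claim.

Let $\xi=X-\tanh u^*(X)$. Lemmas 1(a) and 2(a) give $\operatorname{sd}(\xi)\le C$, so $\|\theta\|\le C\sqrt d$. Since $\mathbb E[\xi_j\mid X_{-j}]=0$, the matrix $\operatorname{Cov}(\xi,X)$ is diagonal. Its diagonal entries are $\mathbb E\operatorname{sech}^2u_j^*\ge1/C$. For a unit vector $a$, it follows that
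$$1/C\le\operatorname{Cov}(a^\top\xi,a^\top X)\le C(a^\top\Sigma a)^{1/2}.\qquad∎$$

### B.2 The bias

**Proposition 1.** For every $\varepsilon>0$ there are $T$ and $p$, depending only on $(K,\varepsilon)$, such that (3) satisfies $\|b-\theta\|\le\varepsilon\sqrt d$ and $\max_{t\le T}\|\tilde u^t\|_*\le C$.

*Proof.* Let $u^0=0$ and $u^{t+1}=\mathcal G_{\tanh}(u^t)$.

**Step 1. Convergence of each row.** Row $j$ performs gradient descent on $\mathbb E[\log\cosh u_j-X_ju_j]$ over the subspace $A_{jj}=0$. The gradient vanishes at $u_j^*$, and the Hessian is at most $I/\eta$.

The Hessian is bounded below on the ball $\|W_j\|\le2R_0$. Indeed, let $v=c+a^\top Z$ with $c^2+\|a\|^2=1$. By Lemmas 1 and 3,
$$\mathbb E[v^2\operatorname{sech}^2u_j]\ge\operatorname{sech}^2(s)\Big(\lambda-\sqrt{\mathbb Ev^4\;\mathbb P(|u_j|>s)}\Big).$$
The right side is at least a positive constant when $s$ is a large constant. Each step therefore contracts the distance to $u_j^*$, and the iterates stay in the ball. Thus $\|u^t-u^*\|_{\rm row}\le R_0\rho^t$ for some $\rho=\rho(K)\in(0,1)$.

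**Step 2. Convergence in operator norm.** Let $\Delta_t$ be the linear part of $u^t-u^*$. Since $\operatorname{Cov}(\xi,X)^\circ=0$,
$$\Delta_{t+1}=\Delta_t-\eta\operatorname{Cov}(\tanh u^t-\tanh u^*,X)^\circ .$$
By Step 1, the diagonal entries of this covariance are $O(\rho^t)$. Lemma 2(b) then gives
$$\Delta_{t+1}=\mathcal L_t(\Delta_t)+E_t,\qquad\mathcal L_t(B)=B-\eta V_tB\Sigma,\qquad\|E_t\|\le C(1+\|\Delta_t\|)\rho^t,$$
where $V_t$ is diagonal with entries in $[w_0,1]$.

We bound products of the maps $\mathcal L_t$ directly. Put $N=I-\eta\Sigma$, so that $\|N\|\le1-\eta\lambda$ and $\mathcal L_t(B)=(I-V_t)B+V_tBN$. Cauchy's formula gives
$$\mathcal L_{t-1}\cdots\mathcal L_s(B)=\frac1{2\pi i}\oint_{|z|=1-\eta\lambda/2}\ \prod_{l=s}^{t-1}(I-V_l+zV_l)\;B\,(zI-N)^{-1}dz .$$
On the contour, each diagonal factor has norm at most $1-w_0\eta\lambda/2$. The resolvent has norm at most $2/(\eta\lambda)$. After increasing $\rho<1$ if necessary, the left side has norm at most $C\rho^{t-s}\|B\|$.

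Unrolling the recursion yields
$$\|\Delta_t\|\le C\rho^ts_t,\qquad s_t=1+\sum_{l<t}(1+\|\Delta_l\|).$$
Thus $s_{t+1}\le(1+C\rho^t)s_t+1$. Since $\prod_t(1+C\rho^t)<\infty$, we get $s_t\le C(t+1)$. Therefore
$$\|u^t-u^*\|_*\le C(t+1)\rho^t. \tag{12}$$

**Step 3. Polynomial replacement.** By (12), there is $R=R(K)$ such that $u^*$ and all the $u^t$ have $*$-norm at most $R-1$. For any $F$, Cauchy–Schwarz gives
$$\big\|x\mapsto\mathbb EF+\operatorname{Cov}(F,X)^\circ(x-\mu)\big\|_*+\|\operatorname{Cov}(F,g(Y))\|\le\max_j|\mathbb EF_j|+C\operatorname{sd}(F).$$
By Lemma 2(b), the maps $\mathcal G_{\tanh}$ and $\Theta_{\tanh}/\sqrt d$ are therefore $C$-Lipschitz on the ball $\|u\|_*\le R$.

Choose $p$ from Lemma 1(c) with $\tau=1/(8R\sqrt K)$ and accuracy $\varepsilon'$. By Lemma 2(a), replacing $\tanh$ by $p$ changes both maps by at most $C\varepsilon'$ on this ball. Induction gives $\|\tilde u^t-u^t\|_*\le C^t\varepsilon'$ for $t\le T$, provided $C^T\varepsilon'\le1$. Hence
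$$\|b-\theta\|/\sqrt d\le C(T+1)\rho^T+C^{T+1}\varepsilon'.$$
Choose $T$ large, and then $\varepsilon'$ small. ∎

### B.3 The noise

Let $\hat W$ be a random matrix with $d$ rows, at most $d+1$ columns and mean $W$. Call it *regular* if there is a constant $C$ such that, for all matrices $B$, rows $j$, unit vectors $v$ and $z\ge0$:

- **(R1)** $\operatorname{Var}\langle B,\hat W\rangle\le C\|B\|_F^2/d$;
- **(R2)** $\mathbb P(\|\hat W_j-W_j\|\ge C)\le C/\sqrt d$;
- **(R3)** $\mathbb P(\sqrt d\,|\langle v,\hat W_j-W_j\rangle|\ge z)\le Ce^{-z/C}+C/\sqrt d$.

Regularity is preserved by fixed linear combinations and by concatenation, with no independence needed. It is also preserved by deleting the diagonal. For a single column, (R1) implies (R2).

**Lemma 4.** Let $\bar\zeta$ be the mean of $m\ge d/C$ i.i.d. centered vectors of dimension at most $d+1$. Suppose $\mathbb E\langle v,\zeta\rangle^4\le C$ for all unit $v$. Then $\mathbb E\|\bar\zeta\|^2=O(1)$ and $\operatorname{Var}\|\bar\zeta\|^2=O(1/d)$, and $\bar\zeta$ satisfies the bounds in (R2) and (R3).

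*Proof.* We have $\mathbb E\|\bar\zeta\|^2=\mathbb E\|\zeta\|^2/m=O(1)$ and
$$\operatorname{Var}\|\bar\zeta\|^2\le\mathbb E\|\zeta\|^4/m^3+2\|\operatorname{Cov}\zeta\|_F^2/m^2=O(1/d).$$
This gives (R2). For (R3), add an independent standard normal to each $\langle v,\zeta_i\rangle$. By symmetry, this reduces the tail probability of the sum by at most a factor of two. The new summands have variance in $[1,C]$ and bounded third moments, so the Berry–Esseen theorem applies. ∎

**Proposition 2.** Fix $T,p$ from Proposition 1, and let $m\ge\delta_1d$ for a fixed $\delta_1>0$. Then $\hat\theta/\sqrt d$ is regular. In particular,
$$\operatorname{Cov}\hat\theta\preceq CI,\qquad\mathbb P(|\hat\theta_j-b_j|\ge z)\le Ce^{-z/C}+C/\sqrt d. \tag{13}$$

*Proof.* We show by induction that $\hat u^t$ is regular. This is trivial for $t=0$. Suppose it holds at $t$. Write $u=\tilde u^t$, with matrix $W=[c,A]$. Let $\hat W^{(i)}=[\hat c^{(i)},\hat A^{(i)}]$ be the matrices of the copies. By (R1), $\mathbb E\|\hat W_j^{(i)}\|^2\le C$.

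We first prove that $\bar e$, $\hat C$ and the statistic (5) divided by $\sqrt d$ are regular. By linearity, we may replace $\hat e$ by one monomial
$$F=\hat u^{(1)}\odot\cdots\odot\hat u^{(l)},\qquad l\ge1.$$
The term $x$ in $\hat e$ is a deterministic instance with $l=1$, and the constant term is trivial. We split each statistic into its conditional mean given the copies and a sampling error.

**Step 1. The conditional mean.** Its row $j$ is $\mathbb E_{X,Y}[F_j(X)\,\omega]$, where $\omega$ is $1$, $Z$ or $g(Y)-\mathbb Eg(Y)$. This is a multilinear map $\mathcal T(\hat W_j^{(1)},\dots,\hat W_j^{(l)})$. Its norm is at most $C$, by Hölder's inequality and Lemma 1(a). Its deviation from its mean telescopes as
$$\sum_{i=1}^l\mathcal T\big(W_j,\dots,W_j,\ \hat W_j^{(i)}-W_j,\ \hat W_j^{(i+1)},\dots,\hat W_j^{(l)}\big).$$
In term $i$, condition on the later copies. The inner product of this term with $B$ is $\langle\tilde B,\hat W^{(i)}-W\rangle$, where
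$$\|\tilde B_j\|\le C\|B_j\|\prod_{i'>i}\|\hat W_j^{(i')}\|.$$
By independence, $\mathbb E\|\tilde B\|_F^2\le C\|B\|_F^2$, which gives (R1). Row $j$ of every copy has bounded norm outside an event of probability $C/\sqrt d$. Hence (R2) and (R3) follow from the same properties of copy $i$.

**Step 2. A gradient bound.** We claim that for all fixed $x$ and $a$, averaging over the copies,
$$\mathbb E\|DF(x)^\top a\|^2\le C\sum_ja_j^2\,(1+u_j(x)^2)^l. \tag{14}$$
Expand
$$D_kF_j=\sum_{\emptyset\ne I\subseteq[l]}t_k^{|I|}\prod_{i\in I}\hat A_{jk}^{(i)}\prod_{i\notin I}\hat u_j^{(i)}(x).$$
Fix $I$ with $|I|=s$, and put $\tilde a_j=a_j\prod_{i\notin I}\hat u_j^{(i)}(x)$. Let $M_k=\mathbb E[\hat A_{\cdot k}\hat A_{\cdot k}^\top]$. Conditionally on the copies outside $I$, this term has expected squared norm $4^s\sum_k\tilde a^\top M_k^{\odot s}\tilde a$.

By (R1), $M_k\preceq A_{\cdot k}A_{\cdot k}^\top+(C/d)I_d$. By the Schur product theorem, entrywise powers preserve the order of positive semidefinite matrices. Together with Lemma 1(b), this gives
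$$\sum_kM_k^{\odot s}\preceq A^{\odot s}(A^{\odot s})^\top+CI_d\preceq C'I_d .$$
Finally, (R1) and $\|x-\mu\|^2\le4d$ give $\mathbb E\hat u_j^{(i)}(x)^2\le u_j(x)^2+C$. This proves (14).

Let $\tilde F=F-\mathbb E_XF$. By (10), (14) and Lemma 1(a), averaging over $X$ and the copies,
$$\mathbb E[\tilde F\tilde F^\top]\preceq CI_d. \tag{15}$$

**Step 3. The sampling error.** Given the copies, the error is a mean of $m$ i.i.d. centered terms. In row $j$, their directional fourth moments are at most $C\prod_i\|\hat W_j^{(i)}\|^4$. Lemma 4 and (R2) for the copies give (R2) and (R3).

For $\bar e$ and for (5), property (R1) follows from (15) and $|g|\le1$. For $\hat C$, expand $(\tilde F(X)-\tilde F(X'))^\top B(Z-Z')$. Each cross term has second moment at most
$$4K\,\mathbb E\|B^\top\tilde F\|^2\le C\|B\|_F^2.$$
For the other two terms, apply the Poincaré inequality, using
$$D_k(\tilde F^\top BZ)=t_k\tilde F^\top B_{\cdot k}+(D_kF)^\top BZ+t_k(D_kF)^\top B_{\cdot k}.$$
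The expected sum over $k$ of the squares of each term is at most $C\|B\|_F^2$:

- for the first term, use (15);
- for the second, use (14) with $a=BZ$, followed by Hölder's inequality and Lemma 1(a);
- for the third, use (14) with $a=B_{\cdot k}$, separately for each $k$.

Dividing by $m\ge\delta_1d$ gives (R1).

**Step 4. The update.** In centered coordinates, (4) has linear part $\hat A^{(1)}+\eta\hat C^\circ$ and intercept $\hat c^{(1)}+\eta\bar e+\eta\hat C^\circ(\mu-\hat\mu)$. Only the last term remains to be checked. It has mean zero, and
$$\mathbb E\big(a^\top\hat C^\circ(\mu-\hat\mu)\big)^2\le\frac{4K}m\,\mathbb E\|\hat C^{\circ\top}a\|^2\le\frac{4K}m\big(\|\mathbb E\hat C^\circ\|^2+C\big)\|a\|^2 .$$
Here $\|\mathbb E\hat C^\circ\|\le C$, by Lemma 2(a) applied to $p$. This proves (R1), and hence (R2). For (R3), condition on $\hat C$ and apply Lemma 4 to $\hat\mu-\mu$ on the event $\|\hat C_j\|\le C$.

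The induction is complete. Steps 1–3 at $t=T$ give the proposition. ∎

### B.4 Completing the proof

It suffices to prove the bound with $4\varepsilon$ in place of $\varepsilon$. We choose the parameters in the following order.

1. By Proposition 1 and the Lipschitz property, choose $T,p$ so that $\sum_j|\chi(b_j)-\chi(\theta_j)|\le\varepsilon d$. By Lemma 3, $\|b\|^2\le Cd$.
2. Give the pilot $\delta_0d/2$ samples, divided equally among its blocks. Let $C_0\ge1$ be its constant in (13), and put $I_j=\mathbf 1\{|\hat\theta_j^{(0)}|\le M\}$. By Markov's inequality, choose $M$ so that $\sum_j\mathbb E(1-I_j)\le\varepsilon d$. With $C_1=C_0e^{M/C_0}$, (13) gives
$$\mathbb EI_j\le C_1e^{-|b_j|/C_0}+C_0/\sqrt d. \tag{16}$$
3. By Lemma 1(c), choose $q$ with $|q(z)-\chi(z)|\le(\varepsilon/C_1)e^{|z|/C_0}$.
4. Divide the other $\delta_0d/2$ samples equally among $\deg q$ copies. They have the same mean $b$ as the pilot. Their covariance is at most $VI$ for a constant $V$.

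By the first two choices, it remains to show that
$$\mathbb E\Big|\sum_{j\in R}\big(\hat w_j-I_j\chi(b_j)\big)\Big|\le\varepsilon d+o(d),$$
uniformly in $P$ and $R$.

If $|b_j|>\log^2d$, then (16) bounds the expected absolute value of term $j$ by $(d^{1/4}+1)\mathbb EI_j=o(1)$. Let $R'$ be the set of remaining indices in $R$. There are three errors on $R'$.

*Truncation.* We have $\mathbb E\hat q_j^2\le C\log^Cd$. Removing the condition $|\hat q_j|\le d^{1/4}$ therefore costs at most $\mathbb E\hat q_j^2/d^{1/4}=o(1)$ per coordinate.

*Fluctuation.* The vector $\hat\theta^{(1)}\odot\cdots\odot\hat\theta^{(l)}$ has mean $b^{\odot l}$. By the Schur product theorem, its covariance is at most
$$(bb^\top+VI)^{\odot l}-(bb^\top)^{\odot l}=\operatorname{diag}\big((b_j^2+V)^l-b_j^{2l}\big).$$
The pilot is independent of these copies. Hence $\sum_{j\in R'}I_j(\hat q_j-q(b_j))$ has mean zero and variance at most $Cd\log^Cd$.

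*Approximation.* By (16) and the choice of $q$,
$$\mathbb EI_j\,|q(b_j)-\chi(b_j)|\le\varepsilon+Cd^{-1/2}\log^Cd .$$

Summing these errors proves the bound. The construction uses a bounded number of blocks, and each needs $O(md^2)=O(d^3)$ operations. ∎

## Appendix C. Proofs of Theorems 3 and 4 and their corollaries

*Proof of Theorem 3.* We may assume that the algorithm does not stop at line 1. For every set $R$,
$$\mathrm{FD}(R)\le\sum_{j\in R}\chi(\theta_j)\le\mathrm{FD}(R)+N_\varepsilon .$$
Condition on the ranking, which is independent of $\hat w$. There are at most $2/\varepsilon$ values of $k^+$. By Theorem 2, Markov's inequality and a union bound, there is an event $\mathcal E$ of probability at least $1-\varepsilon$ on which all the corresponding sums are estimated within $\varepsilon d$. Since $0\le k^+-k\le\varepsilon d$, on $\mathcal E$ we have
$$\mathrm{FD}(R_k)\le U_k\le\mathrm{FD}(R_k)+N_\varepsilon+3\varepsilon d\qquad\text{for all }k. \tag{17}$$
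Thus $\mathrm{FDP}(R_{\hat k})\le\alpha+\gamma$ on $\mathcal E$, and
$$\mathrm{FDR}\le\frac{\alpha-\varepsilon}{\alpha+\gamma}(\alpha+\gamma)+\varepsilon=\alpha .$$
This proves (a).

For (b), let $k$ attain the maximum. If $\gamma k/2<N_\varepsilon+3\varepsilon d$, the claim is trivial. Otherwise (17) gives $U_k\le(\alpha+\gamma)k$ on $\mathcal E$, so $\hat k\ge k$. Finally, line 5 discards $R_{\hat k}$ with probability at most $(\gamma+\varepsilon)/\alpha$. ∎

*Proof of Theorem 4.* Let $\varepsilon=\varepsilon_d\to0$ slowly enough that $d\ge d_0(K,\varepsilon_d)$ and $\varepsilon_dd\ge1$ for large $d$. By (7), there are $\nu_d\to0$ with $\mathbb EN_{\varepsilon_d}\le\nu_dd$. Put
$$\gamma=\gamma_d=(\sqrt{\varepsilon_d}+\nu_d+\iota_d)^{1/2}.$$

Fix $n\ge n_0$, and let $R$ satisfy (1) with $\iota=\iota_d$. Put $k=|R|$ and $\Lambda_n=\|\ell^n-\ell^{n-n_0}\|_1$. Let $\mathcal F$ be generated by $\mathcal D_n$ and the randomization of $R$. The set $R_k$ minimizes the sum of $\ell_j^{n-n_0}$ among sets of size $k$, so
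$$\mathbb E[\mathrm{FD}(R_k)\mid\mathcal F]=\sum_{j\in R_k}\ell_j^n\le\sum_{j\in R}\ell_j^n+2\Lambda_n. \tag{18}$$
By (17),
$$\min(U_k,2d)\le\mathrm{FD}(R_k)+N_\varepsilon+3\varepsilon d+2d\,\mathbf 1_{\mathcal E^c}.$$
The left side is $\mathcal F$-measurable. Taking conditional expectations and using (18) gives $\min(U_k,2d)\le\alpha k+\Xi$, where $\Xi\ge0$ and
$$\mathbb E\Xi\le(\iota_d+\nu_d+5\varepsilon)d+2\mathbb E\Lambda_n .$$
If $\Xi\le\gamma k$, then $U_k\le(\alpha+\gamma)k$, because $\alpha+\gamma<2$. So in every case $\hat k\ge k-\Xi/\gamma$. Using (18) again,
$$\mathbb E\,\mathrm{TD}(R)-\mathbb E\,\mathrm{TD}(\hat R_n)\le2\mathbb E\Lambda_n+\frac{\mathbb E\Xi}\gamma+\frac{(\gamma+\varepsilon)d}\alpha. \tag{19}$$

Each sequence $(\ell_j^n)_n$ is a martingale in $[0,1]$. Its increments are orthogonal, and each lies in at most $n_0$ windows of length $n_0$. Hence
$$\sum_{n\ge n_0}(\mathbb E\Lambda_n/d)^2\le\frac1d\sum_{n\ge n_0}\mathbb E\|\ell^n-\ell^{n-n_0}\|^2\le n_0 .$$
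By Cauchy–Schwarz, $d^{-1}\sum_{n_0\le n\le\Delta d}\mathbb E\Lambda_n/d\le\sqrt{\Delta\varepsilon}$.

Now take the supremum over $R$ in (19), divide by $\mathbb E|S|\ge d/C$, and average over $n$. Every term vanishes by the choice of $\gamma_d$. The sample sizes $n<n_0$ contribute at most $\varepsilon_d$. ∎

*Proof of Corollary 1.* Let $t_{-j}=t-\beta_jX_j/\sqrt d$. Conditioning on $X_{-j}$ gives, for fixed $\beta$,
$$\theta_j=\frac{\sqrt d}2\,\mathbb E\Big[\operatorname{sech}^2(u_j^*)\big\{\psi(t_{-j}+\beta_j/\sqrt d)-\psi(t_{-j}-\beta_j/\sqrt d)\big\}\Big].$$
The integrand has the sign of $\beta_j$. So $S=\{j:\beta_j\ne0\}$, which gives the first part of (7).

Either centering assumption gives $\mathbb Et^2\le(1+4K)\,\mathbb E\beta_1^2$. By Lemma 3, take $s$ so large that $\mathbb P(|u_j^*|>s)\le1/4$ for all $j$. Suppose that $\mathbb E[t^2\mid\beta]\le s^2/4$. Then, given $\beta$, both $|t|$ and $|u_j^*|$ are at most $s$ with probability at least $1/2$. If also $|\beta_j|\le\sqrt d$, it follows that
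$$|\theta_j|\ge c_s|\beta_j|,\qquad c_s=\tfrac12\operatorname{sech}^2(s)\min_{|z|\le s+2}\psi'(z)>0 .$$
Therefore
$$\mathbb EN_\varepsilon/d\le C/s^2+\mathbb P(0<|\beta_1|<\varepsilon/c_s)+\mathbb P(|\beta_1|>\sqrt d).$$
Let $d\to\infty$, then $\varepsilon\to0$, and then $s\to\infty$. This proves (7) uniformly over the covariate law, so $\nu_d$ and $\gamma_d$ can be chosen without knowing it. The local fdrs do not involve that law, because $X$ is independent of $\beta$. ∎

*Proof of Corollary 2.* Assumption 1 is a case of Assumption 2 with $K=2$ and $g=\tanh$. Run PLUD with the parameters $\varepsilon_d,\gamma_d$ chosen above. Rank the variables by decreasing $|\hat\beta_j|$, where
$$\hat\beta=\frac{\sqrt d}{n-n_0}\sum_{i\le n-n_0}x_iy_i .$$
Validity follows from Theorem 3(a) and $\mathcal W_d(2,\kappa)\subset\mathcal M_d(2)$.

Apply Lemma 4, conditionally on $\beta$, to the vectors $x_iy_i-\beta/\sqrt d$. Their expected squared norm is at most $(1+\sigma^2)d$. With probability tending to one,
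$$\|\hat\beta-\beta\|^2\le2(1+\sigma^2)d/\delta .$$
Choose $\tau>0$ with $\mathbb P(0<|\beta_1|<2\tau)\le\kappa(1-\pi_0)/4$. At most $2(1+\sigma^2)d/(\delta\tau^2)$ coordinates have error at least $\tau$. For large $\delta$, the prefix $\{j:|\hat\beta_j|\ge\tau\}$ therefore has $\mathrm{FDP}\le\alpha$ and $\mathrm{TPP}\ge1-\kappa/2$ with probability tending to one. By Theorem 3(b), PLUD loses only $o_{\mathbb P}(d)$ true discoveries relative to this prefix. ∎
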